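\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\tp}{\mathsf T}
\newcommand{\range}{\operatorname{\mathcal R}}
\newcommand{\Null}{\operatorname{\mathcal N}}

\title{\huge A Short Proof of Smooth Covariance Steering\\
for Controllable Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Georgiou, and Pavon
\cite[Theorem~3]{PartII}, \cite{Addendum}, that the state covariance of a
controllable linear time-invariant system with additive noise can be steered
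smoothly between any two positive-definite values, over any time interval,
while staying positive definite. The trajectory and the control are written in
closed form in terms of a Gramian and one scalar parameter. One
differentiation verifies the dynamics, and positivity holds once the parameter
is large. Finite endpoint jets of the control can be prescribed at will. For
continuous time-varying coefficients, the same formula proves the sufficiency
of the Gramian and noise-range conditions of Liu and Tsiotras.
\end{abstract}

\section{Introduction}

Covariance control seeks to shape the second-order statistics of a stochastic
system by feedback. Its stationary version goes back to Hotz and Skelton
\cite{HotzSkelton}, and the finite-horizon theory to Chen, Georgiou, and Pavon
\cite{PartI,PartII}. When noise and control act through different channels,
the first question is whether the target covariance can be reached at all.
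This is a question about the differential Lyapunov system
\begin{equation}
  \dot\Sigma=A\Sigma+\Sigma A^{\tp}+BU^{\tp}+UB^{\tp}+Q,
  \label{eq:lyap}
\end{equation}
whose state $\Sigma(t)$ lies in the space $\Sn$ of real symmetric $n\times n$
matrices and whose control is $U(t)\in\R^{n\times m}$. The matrices
$A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $Q\in\Sn$ are constant, except
in Section~\ref{sec:ltv}.

The answer is \cite[Theorem~3]{PartII}. Controllability of \eqref{eq:lyap} is
equivalent to that of $(A,B)$. Moreover, for a controllable pair and
$Q\succeq0$, any $\Sigma_0\succ0$ can be driven to any $\Sigma_T\succ0$ in any
time $T>0$ by a smooth control that keeps $\Sigma(t)\succ0$. The published
proof had a gap, noticed by Liu and Tsiotras and recently closed in
\cite{Addendum}.

Three routes to positive-definite steering are available. The proof in
\cite{Addendum} passes to a single-input canonical pair by Heymann's lemma and
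pole placement. It then proceeds by induction on $n$, through Schur
complements, carrying along endpoint jets (values and derivatives) of the
control of every finite order. A second argument in \cite{Addendum} waits
until shortly before $T$ and then invokes the noise-free result of Abdelgalil
and Georgiou \cite{AbdelgalilGeorgiou}. The noise-free step can be made
explicit by a Gaussian optimal transport map
\cite[Proposition~5]{AbdelgalilGeorgiou}, see also \cite{LiuZhangTsiotras},
but the concatenated control is only piecewise smooth. Finally, Liu and
Tsiotras \cite{LiuTsiotrasAdditive,LiuTsiotrasReach} treat time-varying
systems by proving that a nonlinear Riccati--Lyapunov boundary value problem,
which governs the optimal control, has a solution.

In this note we write down a solution of \eqref{eq:lyap} and check it. There is
no canonical form, induction, concatenation, or nonlinear equation to solve,
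and controllability is used only through the positivity of the Gramian. The
argument yields all of \cite[Theorem~3]{PartII}. It also yields the jet
statement \cite[Proposition~1]{Addendum}, for every controllable pair and
without a sign condition on $Q$. Section~\ref{sec:idea} explains the idea,
Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:ltv}
applies the formula to time-varying systems under the conditions of
\cite{LiuTsiotrasReach}.

\subsection{Origin of the interpolation formula}

Our trajectory is a particular solution of \eqref{eq:lyap}, split off as in
\cite[Section~I-A]{Addendum}, plus a term which in suitable coordinates reads
\begin{equation}
  (I-G)C_0(I-G)+\lambda\,G(I-G)+GC_TG.
  \label{eq:preview}
\end{equation}
Here $G(t)$ is a Gramian normalized to increase from $0$ to $I$, as in
\cite{AbdelgalilGeorgiou}. The product $G(I-G)$ is the covariance of the
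pinned bridge of the linear system \cite{Bridges}. For $C_0,C_T\succeq0$ and
$\lambda\geq0$, the whole of \eqref{eq:preview} is the covariance of a bridge
with independent random endpoints. In that role it appears in the
flow-matching construction of Mei, Al-Jarrah, Taghvaei, and Chen
\cite[Corollary~8]{FlowMatching}, which is the closest precedent for our
formula. There the noise enters through the control channel, and $\lambda$ is
its intensity. Noise-free trajectories are also superposed in \cite{Vladu} to
join semidefinite matrices.

What we add is that $\lambda$ need not be related to the noise, and that
$C_0,C_T$ need not be semidefinite. Every choice solves the homogeneous
equation for a suitable control. Thus $C_0,C_T$ are free to absorb the effect
of $Q$ and of the jets on the endpoints, while $\lambda$ is free to restore
positivity. The last step is the compactness argument familiar from Finsler's
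lemma \cite{Finsler}.

\section{The positivity constraint}\label{sec:idea}

Equation \eqref{eq:lyap} is affine in $(\Sigma,U)$, so the difficulty lies in
the constraint $\Sigma(t)\succ0$. A trajectory with the correct endpoints
already obeys it near $t=0$ and $t=T$. It can therefore be repaired by adding
a large multiple of a homogeneous trajectory that vanishes at both endpoints
and is positive definite in between.

For the scalar system $\dot\sigma=2u+q$ on $[0,1]$, such a trajectory is
$t(1-t)$. Starting from the uncontrolled solution $qt$, we obtain
\[
  \sigma(t)=qt+(1-t)^2\sigma_0+\lambda\,t(1-t)+t^2(\sigma_1-q),
\]
which joins $\sigma_0>0$ to $\sigma_1>0$ and is positive for large $\lambda$.
In the general case, the normalized Gramian takes the place of $t$ in the last
three terms.

\section{The Gramian interpolation}\label{sec:proof}

We first record the standard properties of the Gramian. The scalar weight
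$\rho$ serves only to accommodate jets, and $\rho\equiv1$ suffices when none
are prescribed.

\begin{lemma}\label{lem:gramian}
Let $(A,B)$ be controllable, and let $\rho$ be a polynomial that is positive
on $(0,T)$. There is an invertible solution $\Phi$ of $\dot\Phi=A\Phi$ for
which
\begin{equation}
  G(t):=\int_0^t\rho\,\Phi^{-1}BB^{\tp}\Phi^{-\tp}\,ds,
  \quad H:=I-G
  \label{eq:G}
\end{equation}
satisfy $G(0)=H(T)=0$ and $GH\succ0$ on $(0,T)$.
\end{lemma}

\begin{proof}
For $0\leq a<b\leq T$, let
\[
  W(a,b):=\int_a^b\rho(s)\,e^{-sA}BB^{\tp}e^{-sA^{\tp}}\,ds.
\]
If $x^{\tp}W(a,b)x=0$, then the analytic function $x^{\tp}e^{-sA}B$ vanishes
identically, so $x^{\tp}A^kB=0$ for all $k$, and $x=0$. Hence $W(a,b)\succ0$.
Put $M:=W(0,T)^{1/2}$ and $\Phi(t):=e^{tA}M$. Then $G(T)=I$ and, for $0<t<T$,
\begin{align*}
  G(t)&=M^{-1}W(0,t)M^{-1}\succ0,\\
  H(t)&=M^{-1}W(t,T)M^{-1}\succ0.
\end{align*}
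The eigenvalues of $G(t)$ thus lie in $(0,1)$, and $GH=G-G^2\succ0$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $T>0$ and $Q\in\Sn$.
\begin{enumerate}
\item[(i)] Let $(A,B)$ be controllable. Given $\Sigma_0,\Sigma_T\in\Sn$, an
integer $r\geq0$, and arbitrary values for
\[
  U^{(j)}(0),\ U^{(j)}(T),\qquad j=0,\ldots,r,
\]
equation \eqref{eq:lyap} has a real-analytic solution $(\Sigma,U)$ on $[0,T]$
with these jets and with $\Sigma(0)=\Sigma_0$, $\Sigma(T)=\Sigma_T$.
\item[(ii)] If in addition $\Sigma_0,\Sigma_T\succ0$, the solution in (i) can
be chosen so that $\Sigma(t)\succ0$ on $[0,T]$.
\item[(iii)] If $(A,B)$ is not controllable, then for every $\Sigma_0\in\Sn$
some $\Sigma_T\succ0$ cannot be reached at time $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\Phi,G,H$ from Lemma~\ref{lem:gramian} with
$\rho(t)=t^{r+1}(T-t)^{r+1}$. Let $\bar U$ be a Hermite interpolation
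polynomial with the given jets, and let $\Gamma(t)\in\Sn$ be any solution of
\eqref{eq:lyap} with control $\bar U$. Its endpoint errors define symmetric
matrices
\[
  C_\tau:=\Phi(\tau)^{-1}\bigl(\Sigma_\tau-\Gamma(\tau)\bigr)\Phi(\tau)^{-\tp},
  \qquad \tau\in\{0,T\}.
\]
For $\lambda\in\R$, set
\begin{subequations}\label{eq:formula}
\begin{align}
  D&:=HC_0H+\lambda\,GH+GC_TG,\\
  L&:=-HC_0+\lambda\bigl(\tfrac12I-G\bigr)+GC_T,\\
  \Sigma&:=\Gamma+\Phi D\Phi^{\tp},\\
  U&:=\bar U+\rho\,\Phi L\Phi^{-1}B.
\end{align}
\end{subequations}
All of these functions are real analytic. Since $\dot H=-\dot G$ and
$GH=G-G^2$, the product rule gives
\[
  \dot D=L\dot G+\dot GL^{\tp}.
\]
By \eqref{eq:G}, $\Phi L\dot G\Phi^{\tp}=(U-\bar U)B^{\tp}$. Hence
$E:=\Phi D\Phi^{\tp}$ obeys
\[
  \dot E=AE+EA^{\tp}+B(U-\bar U)^{\tp}+(U-\bar U)B^{\tp},
\]
and $\Sigma=\Gamma+E$ solves \eqref{eq:lyap} with control $U$. The endpoints
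of $\Sigma$ are correct because $D(0)=C_0$ and $D(T)=C_T$. The jets of $U$ are
those of $\bar U$, because $\rho$ has a zero of order $r+1$ at each endpoint.

(ii) The parameter $\lambda$ enters $\Sigma$ only through the term
$\lambda\,\Phi GH\Phi^{\tp}$, and $\Phi GH\Phi^{\tp}$ is zero at the endpoints
and positive definite between them. The sets
\[
  O_\lambda:=\{t\in[0,T]\mid\Sigma(t)\succ0\}
\]
are therefore open in $[0,T]$ and increase with $\lambda$. They all contain
$0$ and $T$, and each $t\in(0,T)$ belongs to $O_\lambda$ for large $\lambda$.
By compactness, $O_\lambda=[0,T]$ for all sufficiently large $\lambda$.

(iii) Choose $y\neq0$ with $y^{\tp}A^kB=0$ for all $k$, and let
$v(t):=e^{(T-t)A^{\tp}}y$. Then $B^{\tp}v=0$, and \eqref{eq:lyap} gives
$\frac{d}{dt}(v^{\tp}\Sigma v)=v^{\tp}Qv$. So $y^{\tp}\Sigma(T)y$ does not
depend on the control, and at most one of $I$ and $2I$ can be reached.
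\end{proof}

\begin{remark}
In case (ii), the gain $K:=U^{\tp}\Sigma^{-1}$ is real analytic and puts
\eqref{eq:lyap} in the closed-loop form
\[
  \dot\Sigma=(A+BK)\Sigma+\Sigma(A+BK)^{\tp}+Q.
\]
If moreover $Q=0$ and no jets are prescribed, no large parameter is needed.
With $\rho\equiv1$, $\bar U=0$, $\Gamma=0$, and $\lambda=0$, we have
$C_0,C_T\succ0$, and $D=HC_0H+GC_TG\succ0$ because $G+H=I$. The pair
$(\Sigma,U)$ is then linear in $(\Sigma_0,\Sigma_T)$.
\end{remark}

\section{Extension to a time-varying pair}\label{sec:ltv}

Now let $A,B,Q$ be continuous on $[0,T]$, with $Q(t)\succeq0$. Let
$\dot\Psi=A\Psi$, $\Psi(0)=I$, and
\[
  W(a,b):=\int_a^b\Psi^{-1}BB^{\tp}\Psi^{-\tp}\,ds.
\]
Write $\range(\cdot)$ and $\Null(\cdot)$ for range and null space. Liu and
Tsiotras \cite[Section~4.3]{LiuTsiotrasReach} characterize covariance
controllability on $[0,T]$ by the conditions
\begin{subequations}\label{eq:LT}
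\begin{align}
  &W(0,T)\succ0,\label{eq:LTa}\\
  &\range\bigl(\Psi(t)^{-1}Q(t)\bigr)\subseteq\range\bigl(W(t,T)\bigr),
  \quad 0\leq t<T.\label{eq:LTb}
\end{align}
\end{subequations}
Their sufficiency also follows from \eqref{eq:formula}, although $GH$ may now
be singular inside the interval.

\begin{proposition}\label{prop:ltv}
Let $A,B$, and $Q\succeq0$ be continuous and satisfy \eqref{eq:LT}. For any
$\Sigma_0,\Sigma_T\succ0$, there is a continuous control that steers
\eqref{eq:lyap} from $\Sigma_0$ to $\Sigma_T$ with $\Sigma(t)\succ0$ on
$[0,T]$. It is smooth if $A,B,Q$ are.
\end{proposition}

\begin{proof}
Take $\rho\equiv1$ and $\Phi:=\Psi W(0,T)^{1/2}$ in \eqref{eq:G}. Then $G$ is
nondecreasing from $G(0)=0$ to $G(T)=I$, so $GH=HG\succeq0$. Let
$R:=\Phi^{-1}Q\Phi^{-\tp}\succeq0$. Condition \eqref{eq:LTb} says that
$\range(R(s))\subseteq\range(H(s))$, that is,
\begin{equation}
  \Null(H(s))\subseteq\Null(R(s)),\qquad 0\leq s<T.
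  \label{eq:null}
\end{equation}
Use \eqref{eq:formula} with $\bar U=0$ and the uncontrolled solution
\[
  \Gamma(t)=-\Phi(t)\Bigl(\int_t^TR\,ds\Bigr)\Phi(t)^{\tp}.
\]
The verification of \eqref{eq:lyap} and of the endpoint values is unchanged,
and $U$ has the stated regularity. With
$P_\tau:=\Phi(\tau)^{-1}\Sigma_\tau\Phi(\tau)^{-\tp}\succ0$, we have
$C_0=P_0+\int_0^TR\,ds$ and $C_T=P_T$. It remains to make
\[
  S(t):=\Phi(t)^{-1}\Sigma(t)\Phi(t)^{-\tp}=D(t)-\int_t^TR\,ds
\]
positive definite.

Fix $t\in[0,T]$ and a unit vector $x$. If $G(t)H(t)x\neq0$, then
$x^{\tp}S(t)x>0$ for large $\lambda$. Otherwise, write $x=y+z$ with
$y:=H(t)x$ and $z:=G(t)x$, so that $H(t)z=0$. For $t\leq s<T$ we have
$0\preceq H(s)\preceq H(t)$. Hence $H(s)z=0$, and $R(s)z=0$ by
\eqref{eq:null}. Consequently, for every $\lambda$,
\begin{align*}
  x^{\tp}S(t)x
  &=y^{\tp}C_0y+z^{\tp}C_Tz-y^{\tp}\Bigl(\int_t^TR\,ds\Bigr)y\\
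  &=y^{\tp}\Bigl(P_0+\int_0^tR\,ds\Bigr)y+z^{\tp}P_Tz>0.
\end{align*}
The relatively open sets $\{(t,x)\mid x^{\tp}S(t)x>0\}$ thus increase with
$\lambda$ and cover the compact set $[0,T]\times\{x\mid\|x\|=1\}$. One of them
is the whole set.
\end{proof}

\section{Conclusion}

For a constant controllable pair, formula \eqref{eq:formula} meets the
dynamics, the endpoint covariances, and any finite endpoint jets of the
control, for every value of $\lambda$. When both endpoints are positive
definite, so is the whole path for large $\lambda$. This proves the steering
assertions of \cite[Theorem~3]{PartII} and \cite[Proposition~1]{Addendum}
directly, and the formula continues to steer time-varying systems under the
hypotheses of Proposition~\ref{prop:ltv}. The construction concerns
feasibility; minimum-energy steering is the subject of
\cite{PartI,PartII,LiuTsiotrasAdditive}.

\end{document}
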